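# Network Non-neutrality with Many Providers: When Per-Unit Side Payments Replicate a Merger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what per-unit side payments, of either sign, can achieve among many Internet service providers (ISPs) and content providers (CPs). The answer depends on a property of the interconnection graph that we call rigidity. With generic affine demand that keeps all links active, and concave utilities, side payments sustain almost every profile of prices, quality of service (QoS) and investments, with every division of profit, if and only if the graph is rigid. Joint bargaining over the fees then reproduces an industry-wide merger. For generic nonlinear markets on a rigid graph, the same control holds near every regular neutral equilibrium. Finally, consider large expander networks of superlogarithmic degree, with random logit demand and utilities that scale with the degree. With high probability, every feasible outcome with bounded profit per link is the unique equilibrium under some bounded fees.

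## I. Introduction

The economic debate on network neutrality turns on two questions. Who gains when ISPs and CPs may charge each other for traffic? And which charges will they agree on?

Altman, Legout and Xu [1] studied both questions for one ISP and one CP. In their subscription model, the effect of a side payment is governed by the *relative price sensitivity* $\rho$, which compares the users' responses to the two prices. In their advertisement model, a payment to the ISP reduces the CP's investment. Bargaining before and after the pricing game generally gives different outcomes. A single fee is thus a weak instrument, because it changes both providers' incentives and the division of profit at once.

A network has one fee per link, and its links differ in size and in relative price sensitivity. Fees around a cycle can cancel as money without cancelling as incentives. We show that enough cycles separate incentives from the division of profit completely. This requires no fixed fee, no outside subsidy, and no contract on prices or quality.

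The paper makes three contributions.

- **An exact threshold.** For generic affine markets with active links and concave utilities, we characterize the graphs on which side payments control both strategies and profit shares (Theorem 1). On these *rigid* graphs, pre-bargaining yields the merger outcome for all positive bargaining powers. With the strategies of [1], three ISPs fully connected to eight CPs form a rigid graph. Two ISPs never do, if each pair has at most one link.
- **When everybody can gain.** On a rigid graph, take a regular neutral equilibrium of a generic nonlinear market. Suppose that some change favoring users raises industry profit to first order. Then small fees can lower every price and raise every QoS level, investment and profit. On every non-rigid graph this fails for an open set of markets (Theorem 2).
- **Global and unique implementation.** Consider large expanders of superlogarithmic degree, with random analytic non-polynomial demand and suitably scaled utilities. With high probability, bounded fees make a prescribed feasible outcome with bounded profit per link the unique equilibrium. For logit demand this holds for all such outcomes at once (Theorem 3).

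Section II gives the model and Section III studies rigidity. Sections IV and V treat finite and large networks. Section VI works out an example, Section VII discusses earlier work, and Section VIII concludes.

## II. Basic Model

### A. Revenue Models

The providers are the $n\ge2$ vertices of a connected bipartite graph $G=(V,E)$. A link $e=ij$ joins an ISP $i$ to a CP $j$. Parallel links represent separately billed classes of traffic.

Provider $v$ chooses $x_v$ in a compact box $X_v\subset\mathbb R^{d_v}$ with nonempty interior, where $d_v\ge1$. Put $X=\prod_vX_v$ and $d=\sum_vd_v$. The strategy consists of a price $p_v$, quality variables $z_v$, or both. In [1], an ISP chooses a price and a QoS level, so $d_i=2$. A CP chooses a price or a level of content, so $d_j=1$.

The traffic on link $e=ij$ is
$$D_e(x)=\max\{0,\ \bar D_e(x)+\theta_e\cdot(1,x_i,x_j)\}.\tag{1}$$
The $C^2$ baseline $\bar D_e$ may depend on all strategies, which allows competition. The vector $\theta_e$ holds the coefficients of the link. The subscription model of [1] has $\bar D_e=0$ and $\theta_e=(D_0,-\alpha,\beta,-\alpha\rho)$.

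With $Q_v=\sum_{e\ni v}D_e$, the utility of $v$ in a neutral network is
$$W_v(x)=(p_v-c_v)Q_v+Y_v(Q_v)-C_v(z_v)-\kappa_v\cdot z_v-\mathbf 1_{\{v\text{ is an ISP}\}}\sum_{e\ni v}r_eD_e.\tag{2}$$
Terms involving a missing variable are omitted. The advertising revenue $Y_v$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. The investment cost $C_v$ is $C^2$, and $c_v,\kappa_v,r_e$ are unit costs.

On link $e$, the CP pays the ISP $t_e\in\mathbb R$ per unit of traffic. As in the bargaining analysis of [1], fees are untaxed and may be negative. Let $\sigma_v=1$ for an ISP and $\sigma_v=-1$ for a CP. The utilities become
$$U_v^t(x)=W_v(x)+\sigma_v\sum_{e\ni v}t_eD_e(x).$$
They sum to the industry profit $\Pi=\sum_vW_v$. We write $\nabla_v$ for the gradient in $x_v$, and $F=(\nabla_vW_v)_{v\in V}$.

### B. Problem Formulation

**Definition 1.** An outcome $(x,u)\in X\times\mathbb R^V$ is *feasible* if $\sum_vu_v=\Pi(x)$. It is *implemented* by $t$ if $x$ is a Nash equilibrium of the game $U^t$ and $U^t(x)=u$.

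The feasible outcomes are those available to a merged firm that divides its profit freely. Our problem is to decide when fees alone reach them. Throughout, "almost every" refers to Lebesgue measure.

### C. Bargaining Game

Let the bargaining powers $\gamma_v>0$ sum to one, and suppose that $\Pi^*=\max_X\Pi>0$. *Pre-bargaining* maximizes $\prod_vu_v^{\gamma_v}$ over implementable outcomes with $u\ge0$.

In *post-bargaining*, fees are negotiated after $x$ is chosen. If traffic and profit are positive, provider $v$ then receives $\gamma_v\Pi(x)$, so all providers want to maximize $\Pi$. We call $(x,\gamma\Pi^*)$ a *merger outcome* whenever $\Pi(x)=\Pi^*$.

## III. Rigidity of the Interconnection Graph

### A. Properties of the Side Payment Matrix

At a profile where all traffic is positive, define the $(n+d)\times|E|$ matrix $R(x)$ by
$$R(x)t=\Big(\big(\sigma_v\textstyle\sum_{e\ni v}t_eD_e\big)_v,\ \big(\sigma_v\sum_{e\ni v}t_e\nabla_vD_e\big)_v\Big).$$
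We call its first $n$ rows *money rows* and the others *incentive rows*. The profile $x$ is stationary for every provider and gives utilities $u$ exactly when
$$R(x)t=\big(u-W(x),\,-F(x)\big).\tag{3}$$
The money rows sum to zero, so the rank is at most $n+d-1$. We say that $R(x)$ is *full* if it attains this rank. In that case (3) is solvable for every feasible $u$.

A vector $(\lambda,\mu)\in\mathbb R^n\times\mathbb R^d$ in the left kernel of $R(x)$ is a *flex*. By (3), an implementable outcome with interior $x$ satisfies
$$\lambda\cdot(u-W(x))=\mu\cdot F(x)\quad\text{for every flex.}\tag{4}$$

**Definition 2.** The graph $G$ is *rigid* if it contains a spanning tree and sets $E_v$, $v\in V$, such that $E_v$ consists of $d_v$ links at $v$, and the tree and these sets are pairwise disjoint.

**Lemma 1.** *If $G$ is not rigid, $R(x)$ is never full. If $G$ is rigid, some minor of order $n+d-1$ is a nonzero polynomial in the entries $(D_e,\nabla_iD_e,\nabla_jD_e)_{e=ij}$.*

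**Proof.** Delete one money row, and expand a nonzero minor of order $n+d-1$ along the remaining money rows. Some term is the product of a nonzero money minor and a nonzero incentive minor on disjoint columns. The money rows form an incidence matrix with rescaled columns, so the first set of columns is a spanning tree. A nonzero term of the second minor matches the $d_v$ rows of each $v$ to distinct links at $v$. Hence $G$ is rigid.

Conversely, let $D_e=1$ on the tree and $0$ elsewhere. Let $\nabla_vD_e$ be the $k$th unit vector if $e$ is the $k$th link of $E_v$, and $0$ otherwise. The corresponding minor equals $\pm1$. ∎

The next lemma locates the role of relative price sensitivity.

**Lemma 2.** *Suppose that all providers set prices, and that each $D_e$ has negative derivatives in the prices of its endpoints. Put $\rho_e=\partial_{p_j}D_e/\partial_{p_i}D_e$. The $n$ price rows of $R(x)$ are dependent if and only if $\rho_{e_1}\rho_{e_3}\cdots=\rho_{e_2}\rho_{e_4}\cdots$ on every cycle $e_1,e_2,\dots,e_{2k}$.*

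**Proof.** A dependence is a nonzero solution of $\mu_i=\rho_e\mu_j$ on all links. Propagating one value along a spanning tree gives a solution exactly when the cycle conditions hold. ∎

On a tree, or with a common $\rho$, equation (4) therefore restricts equilibrium prices whatever the fees. A single cycle violating the condition makes the price rows independent.

### B. Case Study

For $S\subseteq V$, put $w(S)=\sum_{v\in S}(d_v+1)$.

**Lemma 3.**

(a) *Partition $V$ into a possibly empty set $V_0$ and $s\ge0$ nonempty sets $V_1,\dots,V_s$. Let $e_{\rm out}$ count the links that lie inside none of $V_1,\dots,V_s$. Then $G$ is rigid if and only if $e_{\rm out}\ge w(V_0)+s-1$ for every such partition.*

(b) *Every $2(1+\max_vd_v)$-edge-connected graph is rigid.*

(c) *Suppose that $d_v+1=a$ for ISPs and $d_v+1=b$ for CPs. The complete bipartite graph on $k$ ISPs and $l$ CPs is rigid if and only if $kl\ge ak+bl-1$.*

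**Proof.** (a) Of the $w(V)-1$ links in Definition 2, at most $w(V_h)-1$ lie inside $V_h$. This proves necessity.

For sufficiency we use the matroid union theorem [2]. For matroids with ranks $\mathrm{rk}_1,\mathrm{rk}_2$, the largest union of an independent set from each has size
$$\min_{E'\subseteq E}\ |E\setminus E'|+\mathrm{rk}_1(E')+\mathrm{rk}_2(E').$$
Apply it to forests and to sets of links that can be assigned to endpoints with at most $d_v$ links at each $v$. By the deficiency form of Hall's theorem,
$$\mathrm{rk}_2(E')=\min_{E''\subseteq E'}\Big(|E'\setminus E''|+\sum_{v\in V(E'')}d_v\Big).$$
Since $\mathrm{rk}_1$ is monotone, the overall minimum is attained with $E''=E'$. If $V_1,\dots,V_s$ are the vertex sets of the components formed by $E'$, its value is at least $e_{\rm out}+\sum_{h\ge1}(w(V_h)-1)\ge n+d-1$. A union of this size consists of a spanning tree and a disjoint complete assignment.

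(b) Regard each vertex of $V_0$ as a separate part. If there is only one part, the condition reads $0\ge0$. Otherwise, edge connectivity gives $e_{\rm out}\ge(1+\max_vd_v)(|V_0|+s)$, which suffices.

(c) Put $f(k,l)=kl-ak-bl+1$, and let $V_h$ contain $k_h$ ISPs and $l_h$ CPs. The condition in (a) reads $\sum_{h\ge1}f(k_h,l_h)\le f(k,l)$. Taking $s=0$ shows that $f(k,l)\ge0$ is necessary. Conversely, every positive term has $k_h>b$ and $l_h>a$. On that region $f$ is increasing and superadditive, so the positive terms sum to at most $f(k,l)$. ∎

For the strategies of [1], part (c) reads $(k-2)(l-3)\ge5$. The minimal solutions are $(k,l)=(3,8),(4,6),(5,5)$ and $(7,4)$.

## IV. Price, QoS and Investment in Finite Networks

### A. Affine Demand

We call a market *affine* if each $\bar D_e$ is affine, all traffic is positive on $X$, and each $W_v$ is concave in $x_v$. This covers the concave regime of both models of [1], on boxes where demand stays positive. In the advertisement model, we take as the CP's strategy the level of demand that its investment buys.

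**Theorem 1.** *Fix all data except $\theta$ and $r$, and restrict $\theta$ to values for which the market is affine.*

(i) *Let $G$ be rigid. Every feasible outcome $(x,u)$ is implementable in each of these cases:*

- *for any given $x\in X$ and almost every $\theta$;*
- *for almost every $\theta$ and then almost every $x\in X$;*
- *for almost every $\theta$, then almost every $r$, and every maximizer $x$ of $\Pi$.*

(ii) *Let $G$ not be rigid. For almost every $\theta$ and every interior $x$, the utility vectors implementable at $x$ lie in a proper affine subspace of $\{u:\sum_vu_v=\Pi(x)\}$.*

**Proof.** (i) Fees add an affine function to $W_v$, so $U_v^t$ is concave in $x_v$. Hence (3) suffices for implementation, and we need only show that $R(x)$ is full. For fixed $x$, the entries in Lemma 1 are a surjective affine function of $\theta$. This gives the first case, and Fubini's theorem gives the second.

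For the third case, let $L$ be the constant Jacobian of $D$. Its square submatrix on the links $\bigcup_vE_v$ has distinct free coefficients on the diagonal. Its determinant is therefore a nonzero polynomial in $\theta$, and $L$ is injective for almost every $\theta$.

Fix a relatively open face $X'$ of $X$, and let $P$ project onto its direction space. By Fubini's theorem, for almost every $\theta$ the set $\mathcal N\subset X'$ on which $R$ is not full is null in $X'$. If $X'$ is a vertex, $\mathcal N$ is empty. Write $\Pi=\Pi_0-r\cdot D$. A maximizer in $\mathcal N$ forces
$$PL^{\mathsf T}r\in P\nabla\Pi_0(\mathcal N).$$
The set on the right is null, because $P\nabla\Pi_0$ is a $C^1$ map between spaces of equal dimension. Since $PL^{\mathsf T}$ is surjective, only a null set of $r$ qualifies. There are finitely many faces, so the claim follows.

(ii) The incentive rows do not depend on $x$. Suppose first that they are independent. Then a flex with constant $\lambda$ has $\mu=0$. By Lemma 1 the flexes form a space of dimension at least two, so one of them has nonconstant $\lambda$. Equation (4) gives the required subspace.

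Otherwise, take a minimal dependent set $\mathcal C$ of incentive rows. For almost every $\theta$, any rows that can be matched to distinct incident links are independent. Hall's theorem and minimality then show that at most $|\mathcal C|-1$ links are incident to the providers owning rows of $\mathcal C$. These rows have rank $|\mathcal C|-1$, so they span all vectors supported on those links. In particular, they span the money row of such a provider $v$. By (3), $x$ determines $u_v$. ∎

In an affine market, fees shift $F$ by a constant vector. So if $(F(x)-F(x'))\cdot(x-x')<0$ for $x\ne x'$, the equilibrium is unique for every $t$ [3].

Taking $u=W(x)$ in part (i) shows that prices, QoS and investments can be moved while *every provider's net payment is zero*. The conflict between paying the ISP and supporting the CP's investment therefore disappears on a rigid graph.

The theorem does not require users to perceive the two prices differently. Competition can generate the necessary variation in $\rho_e$.

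**Lemma 4.** *Let $G$ be simple, with a vertex of degree at least three, and let providers choose prices only. Suppose that $D=A-S\bar p$, where $\bar p_{ij}=p_i+p_j$ and $S$ is symmetric positive definite. For affine markets of this form, the first two cases of Theorem 1(i), and Theorem 1(ii), hold with $(A,S)$ in place of $\theta$.*

**Proof.** Those arguments use only that the entries of $R(x)$ are a surjective affine function of the parameters. The vector $A$ controls $D(x)$. It remains to show that $S\mapsto(\sum_{f\ni v}S_{ef})_{v,\,e\ni v}$ is surjective on symmetric matrices.

Let $(y_{v,e})$ annihilate its range. The coefficient of $S_{ee}$ gives $y_{i,e}+y_{j,e}=0$. For distinct links $e,f$ at $v$, the coefficient of $S_{ef}$ gives $y_{v,e}+y_{v,f}=0$. Thus $y$ vanishes at a vertex of degree at least three, and by connectivity it vanishes everywhere. ∎

### B. Bargaining of Side Payments

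**Corollary 1.** *Consider an affine market with $\Pi^*>0$, outside the exceptional sets of Theorem 1. If $G$ is rigid, then for every $\gamma$ the pre-bargaining solutions are exactly the merger outcomes. If $G$ is not rigid and $\Pi$ has a unique maximizer, which is interior, then for almost every $\gamma$ the merger outcome is not implementable.*

**Proof.** By the weighted arithmetic-geometric mean inequality, the merger outcomes are the only maximizers of $\prod_vu_v^{\gamma_v}$ among feasible outcomes with $u\ge0$. Apply the two parts of Theorem 1. ∎

### C. Nonlinear Demand

We return to the general demand (1), so a deviation may now shut off a link. In this subsection each price coordinate is replaced by its negative. Users then prefer larger values of every coordinate.

A neutral equilibrium $x^*$ is *regular* if:

- it is interior, all traffic is positive there, and each $Q_v$ has a negative derivative in the price of $v$, when $v$ sets one;
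- each $x_v^*$ is the unique best response, and $\nabla_v^2W_v(x^*)$ is negative definite.

A *unanimous improvement* is an outcome with $x>x^*$ and $u>W(x^*)$ in every coordinate.

**Theorem 2.**

(i) *Let $G$ be rigid, and fix all data except $(\theta,c,\kappa)$. For almost every $(\theta,c,\kappa)$ and every regular neutral equilibrium $x^*$, all feasible outcomes near $(x^*,W(x^*))$ are implementable. The fees tend to zero as the outcome approaches this point. If $\nabla\Pi(x^*)$ has a positive entry, arbitrarily small fees implement a unanimous improvement.*

(ii) *Let $G$ not be rigid. For suitable boxes $X_v$, there is a nonempty $C^2$-open set of markets with the following property. Each has a regular neutral equilibrium with $\nabla\Pi(x^*)>0$, but no fees of any size implement a unanimous improvement at an interior profile.*

**Proof.** (i) Let $\Omega$ be the open set of pairs $(x,\theta)$ satisfying the first condition of regularity. On $\Omega$, the equation $F(x)=0$ determines $(c,\kappa)$ as a $C^1$ function of $(x,\theta)$. Indeed, the price equation of $v$ determines $c_v$, and its other equations then determine $\kappa_v$.

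By Lemma 1 and Fubini's theorem, $R$ is full outside a null subset of $\Omega$. The $C^1$ map $(x,\theta)\mapsto(\theta,c,\kappa)$ is between spaces of equal dimension, so it sends this subset to a null set. Outside that image, $R(x^*)$ is full at every regular neutral equilibrium.

The matrix stays full near $x^*$. Hence the least-norm solution $t$ of (3) tends to zero as a feasible $(x,u)$ tends to $(x^*,W(x^*))$. Fix a small open ball around $x_v^*$. For $(x,t)$ near $(x^*,0)$, the function $U_v^t(\cdot,x_{-v})$ is strictly concave on this ball and stationary at $x_v$. Outside the ball, $W_v(\cdot,x^*_{-v})$ lies a fixed amount below its maximum, and this gap persists by uniform continuity. So $x$ is an equilibrium.

If $\nabla\Pi(x^*)$ has a positive entry, it has positive inner product with some strictly positive direction. Move slightly in that direction and divide the gain equally.

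(ii) Choose strictly positive values $(D_e^*,a_e,b_e)$ for the entries $(D_e,\nabla_iD_e,\nabla_jD_e)$ at which $R$ has its largest possible rank. By Lemma 1, there is a flex $(\lambda,\mu)$ that is not a multiple of $(\mathbf 1,0)$. It has $\mu\ne0$, since otherwise connectivity would make $\lambda$ constant. After changing its sign and adding a multiple of $(\mathbf 1,0)$, we may assume that $\mu$ has a positive entry and $\lambda>0$.

Fix $x^*$. For $s>0$ and a positive definite matrix $H$ chosen below, put
$$D_e(x)=D_e^*+a_e\cdot(x_i-x_i^*)+b_e\cdot(x_j-x_j^*)-\tfrac s2(x-x^*)^{\mathsf T}H(x-x^*).$$
Take $r=0$ and $C_v=0$. Let $Y_v=0$ if $v$ sets a price, and $Y_v(Q)=Q$ otherwise. Choose $(c,\kappa)$ so that $F(x^*)=0$.

Each provider then has a positive margin $m_v$ per unit of traffic, equal to $p_v^*-c_v$ or to $1$. Consequently $\nabla_v\Pi(x^*)=\sum_{v'\ne v}m_{v'}\nabla_vQ_{v'}>0$. The Jacobian of $F$ at $x^*$ is
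$$J=J_0-s\Gamma H,$$
where $\Gamma$ is diagonal with entry $m_v\deg(v)$ on the coordinates of $v$. Neither $J_0$ nor the gradients $\nabla W_v(x^*)$ depend on $s$ or $H$.

The vector $y=\Gamma\mu$ has a positive entry, so some $h>0$ satisfies $h\cdot y>0$. Set
$$H=\frac{hh^{\mathsf T}}{h\cdot y}+I-\frac{yy^{\mathsf T}}{|y|^2}.$$
This matrix is positive definite, and $Hy=h$. For large $s$, the matrix $J$ is invertible, its diagonal blocks are negative definite, and
$$\sum_v\lambda_v\nabla W_v+J^{\mathsf T}\mu<0\quad\text{in every coordinate.}\tag{5}$$

Take $X$ to be a small box around $x^*$. By the implicit function theorem, every sufficiently close market has a nearby regular neutral equilibrium, again denoted $x^*$, with $\nabla\Pi(x^*)>0$. The rank of $R$ is locally constant, so at each $x\in X$ there is a flex $(\lambda',\mu')$ close to $(\lambda,\mu)$. For a small enough box and perturbation, $\lambda'>0$, and (5) holds for this flex with the derivatives taken anywhere in $X$.

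Suppose that $(x,u)$ is an implementable unanimous improvement with $x$ interior. By (4),
$$\lambda'\cdot(u-W(x^*))=\lambda'\cdot(W(x)-W(x^*))+\mu'\cdot(F(x)-F(x^*)).$$
The left side is positive. Integrating (5) along the segment from $x^*$ to $x$ shows that the right side is negative, a contradiction. ∎

Part (i) also allows the opposite change. If $\nabla\Pi(x^*)$ has a negative entry, small fees can enrich every provider while raising every price and lowering every quality.

## V. Unique Implementation in Large Networks

Theorem 1 assumes affine demand and gives no bound on the fees, while Theorem 2 is local. We now obtain a global nonlinear result with bounded fees, without any concavity assumption.

Consider a sequence of markets with $n\to\infty$. We assume the following for a fixed constant $\Lambda$.

**(A1) Graph.** All degrees are at most $\Delta$, where $\Delta/\log n\to\infty$. At least $\Delta|S|/\Lambda$ links leave each set $S$ of at most $n/2$ providers. All ISPs have the same fixed box $X_I$, and all CPs the same fixed box $X_J$.

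**(A2) Demand.** In place of (1),
$$D_e(x)=M(x)\,g_{\theta_e}(x_i,x_j),\qquad g_\theta(y)=g(\theta\cdot(1,y)).$$
Here $g:\mathbb R\to(0,\infty)$ is fixed, real analytic and not a polynomial. The $\theta_e$ are independent draws from a fixed law with a density and bounded support.

**(A3) Scale.** The functions $m=\log M$ and $W_v$ are $C^2$, and on $X$,
$$|m|\le\Lambda,\qquad |\nabla_vm|,\ \|\nabla^2m\|\le\Lambda/n,\qquad |W_v|,\ |\nabla_vW_v|,\ \|\nabla F\|\le\Lambda\Delta .$$
Matrix norms are operator norms. Both $M$ and $W$ may depend on the $\theta_e$.

Assumption (A1) allows complete bipartite graphs with equal sides as well as sparse expanders. It implies that all degrees are at least $\Delta/\Lambda$. The utilities (2) satisfy (A3) when revenues and costs, with their derivatives, scale with the degree. Multinomial logit demand is the case $g=\exp$ and $M=(1+|E|^{-1}\sum_eg_{\theta_e})^{-1}$. The choice $M=1$ and $g(s)=\varepsilon\log(1+e^{s/\varepsilon})$ smooths the demand of [1].

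**Theorem 3.** *Under (A1)–(A3) there is a constant $T$ with the following property. Fix a nonrandom target $x^*\in X$ for each $n$. With probability tending to one, every feasible outcome $(x^*,u)$ with $\|u\|_\infty\le\Lambda\Delta$ is implemented by some $t$ with $\|t\|_\infty\le T$. Under these fees $x^*$ is the only equilibrium, even among mixed and correlated equilibria.*

*If $g=\exp$, then with probability tending to one this holds for all $x^*\in X$ simultaneously.*

Put $Z=X_I\times X_J$. The $C^2(Z)$ norm is the largest of the suprema of the value, gradient and Hessian norms. We need two lemmas. The first is a version of a standard argument on ridge functions [4].

**Lemma 5.** *If $\ell$ is a nonzero continuous linear functional on $C^2(Z)$, then $\mathbb E|\ell(g_\theta)|>0$. The functions $\mathbb E[\tau(\theta)g_\theta]$, with $\tau$ bounded and measurable, are dense in $C^2(Z)$.*

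**Proof.** The map $\theta\mapsto\ell(g_\theta)$ is real analytic on the whole coefficient space. If it vanishes almost surely, it vanishes on a set of positive Lebesgue measure, and hence everywhere. Differentiating in the slopes at $\theta=(s,0)$ gives $g^{(|a|)}(s)\,\ell(y^a)=0$ for every $s$ and every multi-index $a$. No derivative of $g$ is identically zero, so $\ell$ annihilates all polynomials. These are dense in $C^2(Z)$, so $\ell=0$.

The second claim follows from the Hahn–Banach theorem, by taking $\tau=\operatorname{sign}\ell(g_\theta)$. ∎

Write $S_v^t(x)=\sigma_v\sum_{e\ni v}t_eg_{\theta_e}(x_i,x_j)$, so that $U_v^t=W_v+MS_v^t$. Define
$$\tilde Rt=\big((S_v^t(x^*))_v,\ (\nabla_vS_v^t(x^*))_v\big).$$

**Lemma 6.** *With probability tending to one, every $b\in\mathbb R^{n+d}$ whose money entries sum to zero can be written as $b=\tilde Rt$ with $\|t\|_\infty=O(\|b\|_\infty/\Delta)$.*

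**Proof.** Let $\tilde R_e$ be the column of $e=ij$, and let $\xi=(\lambda,\mu)$. Then
$$\xi\cdot\tilde R_e=\big[(\lambda_i-\lambda_j)g_{\theta_e}+\mu_i\cdot\nabla_ig_{\theta_e}-\mu_j\cdot\nabla_jg_{\theta_e}\big](x_i^*,x_j^*).$$
Lemma 5 and compactness give a constant $c_0>0$, independent of the target, with
$$\mathbb E|\xi\cdot\tilde R_e|\ge c_0\big(|\lambda_i-\lambda_j|+\|\mu_i\|_1+\|\mu_j\|_1\big).$$
Suppose that $\lambda$ has median zero. Applying (A1) to the level sets of its positive and negative parts gives $\sum_e|\lambda_i-\lambda_j|\ge(\Delta/\Lambda)\|\lambda\|_1$. Hence
$$\mathbb E\|\tilde R^{\mathsf T}\xi\|_1\ge(c_0\Delta/\Lambda)\|\xi\|_1 .$$

Let $\varepsilon_e$ be independent random signs. The symmetrization and contraction inequalities [5, Lemma 6.3 and Theorem 4.12], each of which costs a factor of two, give
$$\mathbb E\sup_{\|\xi\|_1\le1}\Big|\|\tilde R^{\mathsf T}\xi\|_1-\mathbb E\|\tilde R^{\mathsf T}\xi\|_1\Big|\le4\,\mathbb E\Big\|\sum_e\varepsilon_e\tilde R_e\Big\|_\infty=O(\sqrt{\Delta\log n})=o(\Delta).$$
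Here we used that each of the $O(n)$ coordinates is a sum of at most $\Delta$ bounded, independent, centered terms. By Markov's inequality, with probability tending to one,
$$\|\tilde R^{\mathsf T}\xi\|_1\ge\frac{c_0\Delta}{2\Lambda}\|\xi\|_1\quad\text{whenever $\lambda$ has median zero.}$$

By linear programming duality,
$$\min\{\|t\|_\infty:\tilde Rt=b\}=\sup\{b\cdot\xi:\|\tilde R^{\mathsf T}\xi\|_1\le1\}.$$
Adding a constant to $\lambda$ changes neither $b\cdot\xi$ nor $\tilde R^{\mathsf T}\xi$. We may therefore assume median zero, and the supremum is at most $2\Lambda\|b\|_\infty/(c_0\Delta)$. ∎

**Proof of Theorem 3.** We first choose fees that imitate a penalty for leaving the target. We then correct them so that the incentives and profits at the target are exact. Let $K>1$ be a constant, fixed at the end. Constants in $O(\cdot)$ do not depend on $K$, while those in $O_K(\cdot)$ may. Write $\eta=x-x^*$.

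*Step 1: imitating a penalty.* For $e=ij$, put $\varphi_e=K(|\eta_j|^2-|\eta_i|^2)$. Apply Lemma 5 to the finitely many monomials of degree at most two. This gives functions $\tau_e$, uniformly bounded by $O_K(1)$, with $\|\mathbb E[\tau_e(\theta)g_\theta]-\varphi_e\|_{C^2}\le1$. Set $t_e^0=\tau_e(\theta_e)$ and $h_e=t_e^0g_{\theta_e}$.

The functions $h_e-\mathbb Eh_e$ are independent, centered, and bounded in $C^3(Z)$ by $O_K(1)$. The Bernstein operators are linear and converge strongly to the identity in $C^2(Z)$. They therefore converge uniformly on bounded subsets of $C^3(Z)$, which are relatively compact in $C^2(Z)$. Applying one of sufficiently large fixed degree to $h_e-\mathbb Eh_e$, we obtain
$$h_e=\varphi_e+f_e+\sum_{a,b}\zeta_e^{ab}\,\eta_i^a\eta_j^b,\qquad\|f_e\|_{C^2}\le2.\tag{6}$$
The sum runs over $O_K(1)$ pairs of multi-indices. For each pair, the $\zeta_e^{ab}$ are independent, centered and bounded by $O_K(1)$.

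We use the matrix Bernstein inequality [6]. For independent centered $k\times l$ matrices $A_e$ of norm at most $B$, with $\|\sum\mathbb EA_eA_e^{\mathsf T}\|$ and $\|\sum\mathbb EA_e^{\mathsf T}A_e\|$ at most $\nu$,
$$\Pr\Big(\Big\|\sum_eA_e\Big\|\ge s\Big)\le(k+l)\exp\Big(-\frac{s^2}{2\nu+2Bs/3}\Big).$$
Apply it to the ISP-by-CP matrix $\zeta^{ab}$, in which parallel links are summed, and to the diagonal matrix with entries $\sum_{e\ni v}\zeta_e^{ab}$. In both cases $\nu=O_K(\Delta)$. With probability tending to one, for all $a,b$,
$$\|\zeta^{ab}\|=o(\Delta),\qquad\max_v\Big|\sum_{e\ni v}\zeta_e^{ab}\Big|=o(\Delta).\tag{7}$$
From now on we assume (7) and the conclusion of Lemma 6. The rest of the argument is deterministic.

*Step 2: the penalty acts at every profile.* For a function $h$ of $(x_i,x_j)$, define
$$\psi_e[h]=(\nabla_ih(x)-\nabla_ih(x^*))\cdot\eta_i-(\nabla_jh(x)-\nabla_jh(x^*))\cdot\eta_j .$$
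When we integrate along the segment from $x^*$ to $x$, the mixed derivatives cancel. Thus $|\psi_e[h]|\le\|h\|_{C^2}(|\eta_i|^2+|\eta_j|^2)$. Also $\psi_e[\varphi_e]=-2K(|\eta_i|^2+|\eta_j|^2)$.

The operator $\psi_e$ annihilates monomials of degree at most one. It multiplies any other monomial $\eta_i^a\eta_j^b$ by $|a|-|b|$. For these monomials,
$$\Big|\sum_e\zeta_e^{ab}\eta_i^a\eta_j^b\Big|\le o(\Delta)|\eta|^2\quad\text{uniformly on }X.$$
Indeed, the boxes are bounded, so the first estimate in (7) applies when $a$ and $b$ are both nonzero, and the second applies otherwise. Put $\Phi^0=(\nabla_vS_v^{t^0})_v$. By (6),
$$(\Phi^0(x)-\Phi^0(x^*))\cdot\eta=\sum_e\psi_e[h_e]\le-\Big(\frac{2K-2}{\Lambda}-o(1)\Big)\Delta|\eta|^2.\tag{8}$$

*Step 3: exact correction.* Put $s_v=(u_v-W_v(x^*))/M(x^*)$. The target is stationary with utilities $u$ exactly when $\tilde Rt=b^*$, where
$$b^*=\Big((s_v)_v,\ \big(-\nabla_vW_v/M-s_v\nabla_vm\big)_v\Big)\quad\text{at }x^*.$$
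The money entries of $b^*$ sum to zero, and $\|b^*\|_\infty=O(\Delta)$.

Both $\varphi_e$ and its gradient vanish at the target. Hence (6) and (7) give $\|\tilde Rt^0\|_\infty\le3\Delta$ for large $n$. Lemma 6 provides $t^1$ with $\tilde Rt^1=b^*-\tilde Rt^0$ and $\|t^1\|_\infty=O(1)$. This bound does not depend on $K$. Set $t=t^0+t^1$, so that $\|t\|_\infty=O_K(1)$.

*Step 4: equilibrium and uniqueness.* Let $\Phi_v=\nabla_vU_v^t/M$. Then $\Phi(x^*)=0$ and $\Phi=\Phi^0+\Phi^1+\Phi^2$, where
$$\Phi^1=F/M+(\nabla_vS_v^{t^1})_v,\qquad\Phi^2=(S_v^t\,\nabla_vm)_v .$$

The Jacobian of $F/M$ is $(\nabla F-F\,\nabla m^{\mathsf T})/M$. It has norm $O(\Delta)$, because $|F|=O(\Delta\sqrt n)$ and $|\nabla m|=O(1/\sqrt n)$. The Jacobian of $(\nabla_vS_v^{t^1})_v$ has absolute row and column sums $O(\Delta)$. So $\Phi^1$ is $O(\Delta)$-Lipschitz.

Similarly, each $|S_v^t|$ and the norm of the Jacobian of $(S_v^t)_v$ are $O_K(\Delta)$. By (A3), $\Phi^2$ is $O_K(\Delta/n)$-Lipschitz. Now fix $K$ large enough for (8) to dominate $\Phi^1$. For large $n$,
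$$\sum_v\nabla_vU_v^t(x)\cdot(x_v-x_v^*)=M\,\Phi(x)\cdot\eta\le-e^{-\Lambda}\Delta|x-x^*|^2\quad\text{on }X.\tag{9}$$

Applied to unilateral deviations, (9) shows that $U_v^t(\cdot,x_{-v}^*)$ strictly decreases along every ray from $x_v^*$. Hence $x^*$ is an equilibrium.

In any correlated equilibrium, provider $v$ cannot gain by moving a small fraction of the way toward $x_v^*$. Each term on the left of (9) therefore has nonnegative expectation. It follows that $x=x^*$ almost surely.

*Step 5: all targets when $g=\exp$.* Apply Lemma 6 and Step 1 once, with target $0$ and the boxes $X_I-X_I$ and $X_J-X_J$. For any $x^*\in X$,
$$g_{\theta_e}(x_i,x_j)=\omega_e\,g_{\theta_e}(x_i-x_i^*,x_j-x_j^*),$$
where $\omega_e$ does not depend on $x$ and lies between two positive constants. Absorb $\omega_e$ into the fee. Steps 2–4 then apply on the translated box $X-x^*$, on an event that does not depend on $x^*$. ∎

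For logit demand, the target may thus be a maximizer of $\Pi$, although it depends on the random coefficients. If $\gamma_v=O(1/n)$, then after enlarging $\Lambda$ we conclude that pre-bargaining gives exactly the merger outcomes with probability tending to one.

## VI. Evaluation

A single cycle shows the mechanism. Take two ISPs and two CPs, each side indexed by $1,2$, with zero costs and prices in $[0,18]$. Let
$$D_{ij}=\begin{cases}(18-2p^s_i-p^c_j)_+&i=j,\\(18-p^s_i-2p^c_j)_+&i\ne j.\end{cases}$$
The relative price sensitivities are $1/2$ and $2$. Charge a fee $s$ on the first kind of link and $-s$ on the second. If the others charge $\bar p$, any provider charging $p$ earns
$$(p+s)(18-2p-\bar p)_++(p-s)(18-p-2\bar p)_+ .$$
The symmetric stationary price is $4-s/9$.

| Fee $s$ | Each price | Traffic per link | Each utility | Each net payment |
|---|---|---|---|---|
| 0 | 4 | 6 | 48 | 0 |
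| 9 | 3 | 9 | 54 | 0 |
| 36 | 0 | 18 | 0 | 0 |

All three rows are equilibria. The utility is concave while both links are active, and a deviation that shuts off a link earns at most $25$, $9/4$ and $0$, respectively. The second row maximizes industry profit among profiles with all links active. The third is marginal cost pricing.

Now replace every slope by $3/2$, so that $\rho=1$. The neutral equilibrium above is unchanged. But summing the first-order conditions gives $\sum_eD_e=24$ at every interior equilibrium with active links, whatever the fees.

This four-link graph is not rigid. It shows how a cycle frees the prices, while freeing the division of profit as well takes the additional links of Definition 2.

## VII. Related Work

The revenue models and the parameter $\rho$ come from [1], as do the two bargaining protocols used here. Usage-based side payments were also studied in [7] and [8]. Altman, Hanawal and Sundaresan [9] compare regulation before and after the pricing game. To our knowledge, this literature has not characterized the networks on which per-unit fees control both strategies and profit shares.

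The closest general result is due to Battaglini [10]. He shows that Holmström's impossibility theorem for teams [11] is generically overcome exactly when output has enough dimensions. His sharing rules may depend on the whole output vector. Here each output supports only one linear fee between two given parties, and the same fees must also divide the profit. That restriction produces the graph condition. The principle that balanced transfers work when deviations can be told apart is older [12], and Lemma 2 is an instance of it.

Jackson and Wilkie [13] and Liu, Farina and Ozdaglar [14] study transfers conditioned on the players' actions. The latter sustain welfare optima in polymatrix games in this way. Elliott and Golub [15] price actions directly. Our fees are conditioned on traffic alone.

It is known that access charges can support collusion [16], [17], as can cross-licensing royalties [18]. Jeon and Hurkens [19] obtain Ramsey prices from access charges indexed to retail prices. These papers concern particular targets, whereas our results concern the whole set of feasible outcomes.

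Several tools are borrowed. The proof of Lemma 1 and the terms "rigid" and "flex" follow combinatorial rigidity theory [20]. Lemma 2 is the balance criterion for gain graphs [21]. Proving generic Pareto improvability by a rank argument follows Geanakoplos and Polemarchakis [22]. Inequality (9) is a one-point form of Rosen's condition [3].

## VIII. Conclusion and Future Work

With one ISP and one CP, a side payment trades one objective against another. In the generic affine markets of Theorem 1, this tradeoff disappears exactly on rigid graphs. It also disappears, with high probability, in the large logit markets of Theorem 3. In these markets, allowing joint negotiation of unrestricted side payments has the welfare effect of allowing the industry to merge. Monitoring net payments does not reveal this effect, since the same prices and qualities can be sustained with all net payments equal to zero.

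The results require public, link-specific fees of both signs, chosen with knowledge of demand. They do not cover fees restricted to flow from CPs to ISPs, or fees negotiated separately on each link. Both cases remain for future work.
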